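\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\Rmm}{R^{\mathrm{mm}}_T}
\newcommand{\Rpd}{R^{\mathrm{pd}}_T}

\title{Logarithmic Regret Costs Three Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard rate-optimal policies for bandits with $M$ batches have polynomial regret on every fixed instance. We ask what it costs to have regret $O(\log T)$ on every instance instead. The cost is exactly three batches: no such policy exists for $M\le3$, and for $M\ge4$ the best minimax and problem-dependent exponents are those of $M-3$ batches. Any rate slightly larger than $\log T$ costs only one batch. We also determine how a logarithmic bound must depend on the smallest gap $\Delta$. The answer is $h(\Delta^{-2\pm\epsilon})$, where $h$ composed with itself $M-1$ times is the exponential function. Finally, when the number of arms $K$ grows with $T$, logarithmic regret takes exactly four batches if $\log K=o(\log T)$, and exactly five otherwise. The upper bounds use static grids and attain the Lai--Robbins constant. The lower bounds allow adaptive and randomized grids.
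\end{abstract}

\section{Introduction and Main Results}

A bandit policy can be judged by its worst case, or by its behavior on the instance it actually meets. With unlimited adaptivity these goals do not conflict: one policy has regret $O(\sqrt T)$ in the worst case and $O(\log T)$ on each instance \cite{MG17}. Many experiments, such as clinical trials with a prescribed number of interim analyses, allow only a few revisions of the allocation. We show that in this setting the two goals do conflict, and we measure the conflict exactly.

We use the model of Gao, Han, Ren and Zhou \cite{GHRZ19}. There are $K\ge2$ arms, and arm $i$ gives independent $\mathcal N(\mu_i,1)$ rewards. Put $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. Fix a constant $D\ge1$, and let $\calE$ be the set of mean vectors whose gaps are at most $D$ and not all zero. Write $\dmin$ for the smallest positive gap, and let $\calE_\Delta=\{\mu\in\calE:\dmin\ge\Delta\}$. Unless stated otherwise, $K$ and $M$ are fixed and $T\to\infty$. In particular the choice $D=\sqrt K$ of \cite{GHRZ19} is allowed.

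An \emph{$M$-batch policy} $\pi$ is given the horizon $T$, and makes its $T$ pulls in at most $M$ batches on every sample path. The length and contents of a batch may depend on earlier batches and on external randomness. The grid is \emph{static} if the lengths are fixed in advance. Let $R_T(\pi,\mu)$ be the expected sum of the gaps of the pulled arms. The minimax and problem-dependent regrets of $\pi$ are
\[
\Rmm(\pi)=\sup_{\mu\in\calE}R_T(\pi,\mu),\qquad
\Rpd(\pi)=\sup_{\mu\in\calE}\dmin\cdot R_T(\pi,\mu).
\]
Gao et al.\ showed that their optimal values are, up to logarithmic factors,
\[
T^{\alpha_M}\quad\text{and}\quad T^{1/M},\qquad\text{where }\alpha_M=\frac1{2-2^{1-M}}.
\]

The second criterion fixes the dependence on the gap at $1/\dmin$ and asks for the best dependence on $T$. We ask the transposed question. \emph{If the dependence on $T$ is fixed at $\log T$, what is the best dependence on the gap, and what happens to the two criteria above?}

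Call $\pi$ \emph{logarithmic} if $R_T(\pi,\mu)=O(\log T)$ for each $\mu\in\calE$, with a constant that may depend on $\mu$ in any way. Without batch constraints, the optimal constant is $c^\star(\mu)=\sum_{i:\Delta_i>0}2/\Delta_i$ \cite{LR85}.

The answer involves an unusual scale of growth. A \emph{$J$-th root of $\exp$} is a continuous increasing function $h:[0,\infty)\to[0,\infty)$ whose $J$-fold composition is $h^{\circ J}(x)=e^x$. Such roots exist for every $J$. For $J\ge2$ they grow faster than every polynomial and more slowly than $\exp(x^c)$ for every $c>0$ (Lemma~\ref{lem:roots}). We begin with the upper bound.

\begin{theorem}\label{thm:upper}
Let $3\le J<M$, let $h$ be a $J$-th root of $\exp$, and let $\epsilon>0$. There are $M$-batch policies $\pi^1,\pi^2$ with static grids that both satisfy
\begin{equation}\label{eq:main}
R_T(\pi,\mu)\le(1+o(1))\,c^\star(\mu)\log T+h\big(\dmin^{-2-\epsilon}\big)
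\end{equation}
uniformly over $\mu\in\calE$, and for which
\[
\Rmm(\pi^1)=O\big(T^{\alpha_{M-J}}\big),\qquad \Rpd(\pi^2)=O\big(T^{1/(M-J)}\big).
\]
\end{theorem}

These policies give up $J\ge3$ batches in the worst case. The next theorem shows that three must be given up even if the leading constant and the dependence on the gap are arbitrary.

\begin{theorem}\label{thm:three}
If an $M$-batch policy $\pi$ is logarithmic, then $M\ge4$ and
\[
\Rmm(\pi)\ge T^{\alpha_{M-3}-o(1)},\qquad \Rpd(\pi)\ge T^{1/(M-3)-o(1)}.
\]
\end{theorem}

The last term of \eqref{eq:main} is also sharp. Lowering the exponent inside $h$ below $2$ costs one more batch.

\begin{theorem}\label{thm:gap}
Let $J\ge1$, let $h$ be a $J$-th root of $\exp$, and let $0<\epsilon<2$. Suppose that an $M$-batch policy satisfies $R_T(\pi,\mu)=O\big(h(\dmin^{-2+\epsilon})\log T\big)$ uniformly over $\calE$. Then $M\ge J+2$ and
\[
\Rmm(\pi)\ge T^{\alpha_{M-J-1}-o(1)},\qquad \Rpd(\pi)\ge T^{1/(M-J-1)-o(1)}.
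\]
\end{theorem}

Taking $J=3$ and $J=M-1$ answers the question.

\begin{corollary}\label{cor:main}
Logarithmic $M$-batch policies exist if and only if $M\ge4$. Their best minimax and problem-dependent exponents are $\alpha_{M-3}$ and $1/(M-3)$. If $M\ge4$ and $h$ is an $(M-1)$-th root of $\exp$, then the uniform bound $O\big(h(\dmin^{-\gamma})\log T\big)$ is attainable for every $\gamma>2$ and for no $\gamma\in(0,2)$.
\end{corollary}

Thus no fixed number of batches gives logarithmic regret with a polynomial dependence on the gap. The number that does so can be found up to an additive constant.

\begin{theorem}\label{thm:poly}
Let $p>1$ and $q=(p+1)/2$. The uniform bound $R_T(\pi,\mu)=O(\dmin^{-p}\log T)$ is attained on a static grid with $\log_q(\log T/\log\log T)+O(1)$ batches. Every policy attaining it needs at least $\log_q(\log T/\log\log T)-O(1)$ batches.
\end{theorem}

In the rates of \cite{GHRZ19}, the number of arms appears only as a multiplicative factor. Here it changes the number of batches required.

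\begin{theorem}\label{thm:many}
Let $K=K_T$ satisfy $2\le K\le T^{1-c}$ for some $c>0$. Put $M^\star=4$ if $\log K=o(\log T)$, and $M^\star=5$ otherwise. There is an $M^\star$-batch policy with a static grid such that, for every $\Delta>0$,
\[
R_T(\pi,\mu)\le c^\star(\mu)\log T+o(K\log T)\quad\text{uniformly over }\calE_\Delta.
\]
No policy with fewer batches has $\sup_{\mu\in\calE_\Delta}R_T(\pi,\mu)=O(K\log T)$ for every $\Delta>0$.
\end{theorem}

Our last result, again for fixed $K$, relaxes the logarithmic requirement in two ways. Part (a) allows a slightly larger rate. Part (b) gives the policy a lower bound $\Delta$ on the gaps, and concerns
\[
V_M(\Delta)=\inf_{M\text{-batch }\pi}\ \limsup_{T\to\infty}\ \sup_{\mu\in\calE_\Delta}\frac{\dmin\cdot R_T(\pi,\mu)}{\log T}.
\]

\begin{proposition}\label{prop:relax}
\emph{(a)} Let $M\ge2$, and let $\omega_T\to\infty$ with $\omega_T=T^{o(1)}$. Among $M$-batch policies with regret $O(\omega_T\log T)$ on each instance, the best minimax and problem-dependent exponents are $\alpha_{M-1}$ and $1/(M-1)$.

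\emph{(b)} As $\Delta\to0$, we have $V_2(\Delta)=\Theta(\Delta^{-2})$ and $V_3(\Delta)=\Theta(\Delta^{-1})$, while $V_4(\Delta)\le2K$.
\end{proposition}

The table lists the resulting optimal minimax exponents.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Requirement on each instance & $M=2$ & $M=3$ & $M=4$ & $M=5$ & $M=6$\\
\midrule
none \cite{GHRZ19} & $2/3$ & $4/7$ & $8/15$ & $16/31$ & $32/63$\\
$O(\log T\log\log T)$ & $1$ & $2/3$ & $4/7$ & $8/15$ & $16/31$\\
$O(\log T)$ & impossible & impossible & $1$ & $2/3$ & $4/7$\\
\bottomrule
\end{tabular}
\end{center}
All of these statements are asymptotic in $T$. We do not determine the $T^{o(1)}$ factors in the lower bounds, or the boundary case $\gamma=2$ of Corollary~\ref{cor:main}.

\subsection{Related works}

The rates $T^{\alpha_M}$ and $T^{1/M}$ are due to Perchet et al.\ \cite{PRCS16} for two arms, and to Gao et al.\ \cite{GHRZ19} for $K$ arms and adaptive grids. Esfandiari et al.\ \cite{EKMM21} proved the bound $O(T^{1/M}c^\star(\mu)\log T)$. For the case $p=1$ excluded from Theorem~\ref{thm:poly}, these works show that $\Omega(\log T/\log\log T)$ batches are necessary and $O(\log T)$ are sufficient. Qiao and Wu \cite{QW26} study gap-dependent regret when the grid is chosen by an adversary.

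The closest works count batches \emph{in expectation}. Jin et al.\ \cite{JXXG21} attain the Lai--Robbins constant for two arms with $O(1)$ expected batches. Ren, Jin and Xu \cite{RJX24} attain the optimal constant for linear bandits with asymptotically three batches in expectation and $O(\log\log T)$ in the worst case. They also prove that three are needed in expectation. Their policy opens with a pilot batch, a plug-in batch and a polylogarithmic fallback batch, and a similar design appears in \cite{JYTXX24}. This pattern goes back at least to Lorden \cite{Lor83}, who showed that three stages suffice, and are in general needed, for first-order efficient tests of separated composite hypotheses.

We use the same opening. For fixed $K$, the attainability of the Lai--Robbins constant with four batches is essentially implicit in these works. Our contributions are the lower bounds, the matching dependence on the gap, and the threshold in $K$. In particular, Theorem~\ref{thm:three} shows that losing three batches is forced by the order $\log T$ alone, whatever the constant.

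Some of our tools also have precedents. Chains of instances with shrinking gaps are used for round lower bounds in \cite{GHRZ19,TZZ19,TD25}. Lemma~\ref{lem:ladder} is a version of that argument which remains useful for events of polynomially small probability. Fan and Glynn \cite{FG21} use changes of measure at that probability scale to study the regret tails of sequential policies. Keeping only a small top fraction of the arms, as our two-batch pilot does, is a device of \cite{AAAK17}. Roots of $\exp$ are classical \cite{Kne50}, and also occur in circuit complexity \cite{MVW99}.

\subsection{Organization}

Section~\ref{sec:policy} describes the policy and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves the lower bounds in Theorems~\ref{thm:three}--\ref{thm:many}. Appendix~\ref{app:aux} contains two auxiliary lemmas, and Appendix~\ref{app:main} contains the remaining proofs.

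\subsection{Notations}

Logarithms without a base are natural, and $L=\log T$. The symbol $\star$ denotes one fixed optimal arm. Inequalities in asymptotic arguments are claimed for all sufficiently large $T$. For $m\ge1$ and $0\le k\le m$, we use the two sequences of exponents from \cite{PRCS16,GHRZ19}:
\begin{equation}\label{eq:exponents}
a_k=\frac{1-2^{-k}}{1-2^{-m}}\quad\text{(minimax)},\qquad a_k=\frac km\quad\text{(geometric)}.
\end{equation}
Both have $a_0=0$ and $a_m=1$. The first satisfies $a_k-a_{k-1}/2=\alpha_m$, and the second satisfies $a_k-a_{k-1}=1/m$.

\section{The Piloted BaSE Policy}\label{sec:policy}

This section modifies the batched successive elimination (BaSE) policy of \cite{GHRZ19} and proves a regret bound for general grids.

\subsection{Description of the policy}

The policy has $M\ge4$ stages. Stage $1$ is a \emph{pilot}, and each later stage is one batch. The parameters are $\delta\in(0,1/4]$, $\theta>0$ and positive integers $n_1,\dots,n_{M-1}$. Put
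\[
w=\delta\theta,\qquad \Lambda=\log(MT),\qquad n_M=T.
\]
The pilot eliminates no arm. It returns gap estimates $\hat\Delta_i$ and a leading arm $\ell_1$. We say that it has \emph{error} $\eta$ if, on every instance,
\[
\bP(|\hat\Delta_i-\Delta_i|>w)\le\eta\ \text{ for each }i,\qquad \bP(\Delta_{\ell_1}>w)\le\eta.
\]
The \emph{one-batch pilot} pulls every arm $n_1$ times, and returns the empirical gaps and the empirically best arm. It succeeds whenever all sample means are accurate to within $w/2$, so it has error $2K\exp(-n_1w^2/8)$. We use it everywhere except in the five-batch case of Theorem~\ref{thm:many}.

\medskip
\noindent\textbf{Algorithm 1 (Piloted BaSE).}
\begin{enumerate}
\item Run the pilot. Call arm $i$ a \emph{suspect} if $\hat\Delta_i>\theta$. All arms are active.
\item For $j=2,\dots,M-1$, run a batch of length $Kn_j$ as follows.
\begin{enumerate}
\item Pull each active arm $i$ for a \emph{quota} of $\tau_{i,j}$ times, where
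\[
\tau_{i,j}=\begin{cases}\big\lceil 2\Lambda/((1-3\delta)\hat\Delta_i)^2\big\rceil&\text{if $j=2$ and $i$ is a suspect},\\ n_j&\text{otherwise}.\end{cases}
\]
Give all spare pulls to $\ell_{j-1}$, and ignore their rewards.
\item Let $\bar Y_{i,j}$ be the average of these $\tau_{i,j}$ rewards, and set
\[
U_{i,j}=\bar Y_{i,j}+\sqrt{2\Lambda/\tau_{i,j}},\qquad W_{i,j}=\bar Y_{i,j}-2\sqrt{\Lambda/\tau_{i,j}}.
\]
\item Let $\ell_j$ maximize $W_{i,j}$ over the active arms. Remove every arm $i$ with $U_{i,j}<W_{\ell_j,j}$.
\end{enumerate}
\item In stage $M$, pull $\ell_{M-1}$ until time $T$.
\end{enumerate}

The grid is static, and the policy does not use $D$. Stage $2$ gives each suspect about the Lai--Robbins number of pulls. This almost always removes it, but the failure probability is far above $1/T$. Stage $3$ must therefore be short enough for such a failure to be affordable.

\subsection{Regret analysis}

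Define the resolutions $r_1=2\theta$ and $r_j=8\sqrt{\Lambda/n_j}$ for $2\le j<M$, and put
\[
\Sigma=K\sum_{j=2}^M n_j\,r_{j-1}\,\mathbf 1\{\dmin\le r_{j-1}\}.
\]

\begin{theorem}\label{thm:policy}
Suppose that the first $M-1$ stages have total length less than $T$, that the pilot has error $\eta$ and regret $R_{\rm pilot}$, and that
\begin{equation}\label{eq:cond}
n_2\ge16\Lambda/w^2,\qquad (n_2+n_3)\big(4\eta+e^{-\delta^2\Lambda}\big)\le1.
\end{equation}
Then for every $\mu\in\calE$, Algorithm 1 satisfies
\[
R_T(\pi,\mu)\le R_{\rm pilot}+\Big(\frac{1+\delta}{1-3\delta}\Big)^2\sum_{i:\Delta_i\ge\theta/2}\frac{2\Lambda}{\Delta_i}+\Sigma+4DK.
\]
\end{theorem}

The proof uses the following confidence lemma, proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:good}
There is an event $B$ with $\bP(B^c)\le3/T$ on which arm $\star$ is never removed, and on which the following hold in every stage $2\le j<M$ with $\tau_{\star,j}=n_j$:
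\begin{enumerate}
\item[(i)] $\mu_{\ell_j}\ge W_{\ell_j,j}\ge\mu^\star-4\sqrt{\Lambda/n_j}$;
\item[(ii)] every arm $i$ that has $\tau_{i,j}=n_j$ and survives the stage has $\Delta_i\le r_j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
A suspect has quota at most $\lceil32\Lambda/\theta^2\rceil\le n_2$, so the policy is well defined. Call a pull in stage $j\ge2$ \emph{cheap} if its gap is at most $r_{j-1}$. The cheap pulls cost at most $\Sigma$ in total. The event $B^c$ contributes at most $3D$ to the regret. On $B$, all pulls in stages $j\ge4$ are cheap by Lemma~\ref{lem:good}. It remains to treat stages $2$ and $3$ on $B$.

Let $G_i=\{|\hat\Delta_i-\Delta_i|\le w\}$. On $G_\star$, arm $\star$ is not a suspect, so Lemma~\ref{lem:good} applies to stage $2$. Hence the spare pulls of stages $2$ and $3$ are cheap on $B\cap G_\star\cap\{\Delta_{\ell_1}\le w\}$. The failure of the last two events adds at most $2\eta DK(n_2+n_3)$ to their expected cost.

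Now consider the quota of arm $i$. Let $F_i$ be the event that $i$ is a suspect and $\bar Y_{i,2}-\mu_i\ge\delta\hat\Delta_i$. A suspect has $\tau_{i,2}\hat\Delta_i^2\ge2\Lambda$, so conditioning on the pilot gives $\bP(F_i)\le e^{-\delta^2\Lambda}$. On $B\cap G_\star\cap G_i\cap F_i^c$ there are two cases.
\begin{itemize}
\item Arm $i$ is not a suspect. Then $\Delta_i\le\theta+w\le r_1$, and if the arm survives stage $2$ then $\Delta_i\le r_2$. Its pulls are cheap.
\item Arm $i$ is a suspect. Then $|\Delta_i-\hat\Delta_i|\le w<\delta\hat\Delta_i$, so $\Delta_i\ge\theta/2$ and
\[
U_{i,2}<\mu_i+\delta\hat\Delta_i+(1-3\delta)\hat\Delta_i\le\mu^\star-\delta\hat\Delta_i<\mu^\star-w\le W_{\ell_2,2}.
\]
The last step uses Lemma~\ref{lem:good}(i) and \eqref{eq:cond}. The arm is therefore removed after stage $2$, at a cost of
\[
\Delta_i\tau_{i,2}\le D+\Big(\frac{1+\delta}{1-3\delta}\Big)^2\frac{2\Lambda}{\Delta_i}.
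\]
\end{itemize}
The failure of $G_\star\cap G_i\cap F_i^c$ adds at most $D(n_2+n_3)(2\eta+e^{-\delta^2\Lambda})$. Summing over $i$ and using \eqref{eq:cond}, the remainder terms total at most $2DK+3D\le4DK$.
\end{proof}

For fixed $K$ we choose a small constant $\kappa\in(0,1/4)$ and set
\begin{equation}\label{eq:params}
\delta=L^{-\kappa},\qquad\theta=L^{-1/2+2\kappa},\qquad n_1=\lceil\delta L\rceil.
\end{equation}
Then $\eta\le2K\exp(-L^\kappa/8)$. Suppose that $M\le L$, that $n_2\ge L^2$, and that $\log(n_2+n_3)=L^{o(1)}$. Then $\Lambda=(1+o(1))L$, condition \eqref{eq:cond} holds, and $R_{\rm pilot}=o(L)$. Since $c^\star(\mu)\ge2/D$, Theorem~\ref{thm:policy} gives, uniformly over $\calE$,
\begin{equation}\label{eq:fixedK}
R_T(\pi,\mu)\le\min\big\{(1+o(1))c^\star(\mu)L,\ L^2\big\}+\Sigma.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\kappa$ so that $(1/2-2\kappa)(2+\epsilon)>1$. Let $x_k=h^{\circ k}(L)$, so that $x_0=L$ and $x_J=T$. Put $m=M-J$ and
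\[
n_j=\lceil x_{j-1}\rceil\quad(2\le j\le J),\qquad
n_{J+k}=\big\lceil L^{2^{m-k}-1}T^{a_k}\big\rceil\quad(1\le k\le m).
\]
The policy $\pi^1$ uses the minimax exponents in \eqref{eq:exponents}, and $\pi^2$ uses the geometric ones. In both cases $n_M=T$, and $n_j=o(T)$ for $j<M$. By Lemma~\ref{lem:roots}, each $n_j$ with $j\ge2$ exceeds every fixed power of $L$, and $\log x_{J-1}=L^{o(1)}$. As $J\ge3$, this gives $\log(n_2+n_3)=L^{o(1)}$. So \eqref{eq:fixedK} applies.

\emph{Dependence on the gap.} Let $y=\dmin^{-2-\epsilon}$, and suppose that $\dmin\le r_{j-1}$. If $j=2$, then $y\ge L=x_0$ by the choice of $\kappa$. If $j\ge3$, then
\[
y\ge\big(n_{j-1}/(64\Lambda)\big)^{1+\epsilon/2}\ge n_{j-1}.
\]
For $j\le J$ we get $y\ge x_{j-2}$, and hence $h(y)\ge x_{j-1}\ge n_j/2$. For $j>J$ we get $y\ge x_{J-1}$, and hence $h(y)\ge T\ge n_j$. Every $r_j$ tends to zero, so $\Sigma\le2Kh(y)\sum_jr_j\le h(y)$. This proves \eqref{eq:main}.

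\emph{Worst case.} The terms of $\Sigma$ with $j\le J$ are at most $T^{o(1)}$. For $1\le k\le m$ we have
\[
r_{J+k-1}\le12\,L^{1-2^{m-k}}\,T^{-a_{k-1}/2},
\]
where for $k=1$ we use $n_J\ge L^{2^m-1}$. For $\pi^1$, the term with $j=J+k$ is therefore $O(T^{a_k-a_{k-1}/2})=O(T^{\alpha_m})$. For $\pi^2$, this term multiplied by $\dmin$ is at most $Kn_jr_{j-1}^2=O(T^{a_k-a_{k-1}})=O(T^{1/m})$.
\end{proof}

The upper bounds in Theorems~\ref{thm:poly} and~\ref{thm:many} follow from other choices of the grid and the pilot. They are proved in Appendix~\ref{app:main}.

\section{Lower Bound}\label{sec:lower}

We allow empty batches, so every $M$-batch policy has exactly $M$ of them. Let $\calF_j$ be generated by all the external randomness and the first $j$ batches.

Fix an arm $i$ and the means of the other arms, and let $\bar\mu$ be the largest of those means. Write $P_x$, $\bE_x$ and $R(x)$ for the law, expectation and regret when arm $i$ has mean $\bar\mu+x$. Let $N_j$ count the pulls of arm $i$ in the first $j$ batches, with $N_0=0$. We use the batch constraint only through the fact that \emph{$N_{j+1}$ is $\calF_j$-measurable}. For $d>0$,
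\begin{equation}\label{eq:basic}
R(-d)\ge d\,\bE_{-d}[N_M],\qquad R(d)\ge d\,\bE_d[T-N_M].
\end{equation}
Lemma~\ref{lem:change} in Appendix~\ref{app:aux} gives the change of measure
\begin{equation}\label{eq:change}
P_y(E)\ge P_x(E)^2e^{-b(x-y)^2}\qquad\text{if $E\in\calF_j$ and $N_j\le b$ on $E$}.
\end{equation}

The \emph{standard family} has $i=2$, $\mu_1=0$, and $\mu_k=-1/2$ for $k\ge3$. For $0<|x|\le1/2$, its member with parameter $x$ lies in $\calE$ and has $\dmin=|x|$.

\subsection{Three lost batches}

Suppose that two arms are tied. A logarithmic policy can lose three batches in the following way. Its first batch has length $O(L)$. With probability $T^{-O(d^2)}$, the data then suggest a small gap $d$, so the trailing arm gets only $C_dL$ pulls in the second batch. Those pulls may in turn suggest a much smaller gap $d'$. This whole history has probability $T^{-O(d^2)}$ when the gap really is $d'$. So the trailing arm can get only $T^{O(d^2)}$ pulls in the third batch. The next lemma makes this precise.

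\begin{lemma}\label{lem:hide}
Let $0\le j\le M-2$ and $0<d'\le d$. Suppose that $P_{-d}(N_j\le u,\ N_{j+1}\le v)\ge1/2$, and put $\xi=2ud^2+4vd'^2$. Then for all $|x|\le d'$,
\begin{equation}\label{eq:hide}
P_x\Big(N_{j+2}\le8e^{ud^2}R(-d')/d'\Big)\ge e^{-\xi}/64.
\end{equation}
If $M=j+2$, then moreover
\begin{equation}\label{eq:hide2}
\max\{R(d'),R(-d')\}\ge d'Te^{-\xi}/128.
\end{equation}
\end{lemma}

\begin{proof}
The event $E=\{N_j\le u,\ N_{j+1}\le v\}$ lies in $\calF_j$. By \eqref{eq:change}, $P_{-d'}(E)\ge\rho:=e^{-ud^2}/4$. Let $b=2R(-d')/(d'\rho)$, which is the threshold in \eqref{eq:hide}. By \eqref{eq:basic} and Markov's inequality, the event $E'=E\cap\{N_{j+2}\le b\}$ has $P_{-d'}(E')\ge\rho/2$. It lies in $\calF_{j+1}$, and $N_{j+1}\le v$ on it. A second use of \eqref{eq:change} gives
\[
P_x(E')\ge(\rho/2)^2e^{-4vd'^2}=e^{-\xi}/64.
\]

Now let $M=j+2$. If $b>T/2$, then $R(-d')>d'Te^{-ud^2}/16$. Otherwise \eqref{eq:basic} gives $R(d')\ge d'(T/2)P_{d'}(E')$. In both cases \eqref{eq:hide2} holds.
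\end{proof}

The second ingredient limits how fast $N_j$ can grow under a tie. For $b>0$, write $\bar R(b)=\max\{R(b^{-1/2}),R(-b^{-1/2})\}$.

\begin{lemma}\label{lem:ladder}
Let $1\le J<M$ and $b_J,\dots,b_M>0$, and put $\lambda_j=\big(\sqrt{b_j}\,\bar R(b_j)/b_{j+1}\big)^{1/2}$. Then
\begin{equation}\label{eq:step}
P_0(N_j\le b_j,\ N_{j+1}>b_{j+1})\le2\lambda_j\qquad(J\le j<M).
\end{equation}
If $b_M\le T$, then also
\begin{equation}\label{eq:ladder}
P_0(N_J\le b_J)\le5\sum_{j=J}^{M-1}\lambda_j.
\end{equation}
\end{lemma}

It follows that a policy which wastes $J$ batches with probability $T^{-o(1)}$ can do no better than an $(M-J)$-batch policy.

\begin{lemma}\label{lem:waste}
Consider the standard family, and let $1\le J<M$. Suppose that for every $s>0$ we have $P_0(N_J\le T^s)\ge T^{-s}$ for all large $T$. Then $\Rmm(\pi)\ge T^{\alpha_{M-J}-o(1)}$ and $\Rpd(\pi)\ge T^{1/(M-J)-o(1)}$.
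\end{lemma}

Lemmas~\ref{lem:ladder} and~\ref{lem:waste} are proved in Appendix~\ref{app:main}.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Use the standard family, and add empty batches if needed so that $M\ge3$. For each $d\in(0,1/2]$, inequality \eqref{eq:basic} gives a constant $C_d$ with $\bE_{-d}[N_M]\le C_dL$. The law of $N_1$ does not depend on the instance, so $\bE_{-d}[N_1]\le C_{1/2}L$ for every $d$. By Markov's inequality, Lemma~\ref{lem:hide} applies with
\[
j=1,\qquad u=4C_{1/2}L,\qquad v=4C_dL.
\]
The key point is that $u$ does not depend on $d$. Given $s\in(0,1)$, first choose a constant $d$ with $2ud^2\le sL/4$. Then choose a constant $d'\le d$ with $4vd'^2\le sL/4$. This gives $\xi\le sL/2$.

If $M=3$, then \eqref{eq:hide2} shows that the larger of the regrets on two fixed instances is $\Omega(T^{1-s/2})$. This is impossible for a logarithmic policy, so $M\ge4$. Since $R(-d')=O(L)$, inequality \eqref{eq:hide} with $x=0$ gives
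\[
P_0(N_3\le T^s)\ge T^{-s/2}/64\ge T^{-s}.
\]
Lemma~\ref{lem:waste} with $J=3$ completes the proof.
\end{proof}

\subsection{Dependence on the gap}

After $b$ pulls, a tie cannot be distinguished from a gap $b^{-1/2}$. The regret allowed at that gap then limits the next batch. Each batch thus applies the gap function once to the sample size, which must travel from about $L$ to $T=e^L$. This is why roots of $\exp$ appear. Both proofs below use the standard family.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Add empty batches if needed so that $M\ge J+1$. Let $\beta=1-\epsilon/2\in(0,1)$. The hypothesis gives $\bE_0[N_1]=O(L)$, and $\bar R(b)\le CLh(b^\beta)$ for all $b\ge4$. Define
\[
z_0=L^{(1+\beta)/2},\qquad z_j=h(z_{j-1}),\qquad b_j=z_{j-1}^{1/\beta}.
\]
Since $b_1/L\to\infty$, we have $P_0(N_1\le b_1)\to1$. For $1\le j\le J$,
\[
\lambda_j^2\le CL\,z_{j-1}^{1/(2\beta)}\,h(z_{j-1})^{1-1/\beta}\longrightarrow0,
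\]
because $z_{j-1}\ge\sqrt L$, the exponent $1-1/\beta$ is negative, and $h$ grows faster than every polynomial. Also $b_{J+1}=\exp(z_0/\beta)=T^{o(1)}$.

If $M=J+1$, then \eqref{eq:ladder}, started at the first batch, gives $P_0(N_1\le b_1)\to0$. This is a contradiction, so $M\ge J+2$. By \eqref{eq:step}, $P_0(N_{J+1}\le b_{J+1})\to1$. Now apply Lemma~\ref{lem:waste} with $J+1$ in place of $J$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:poly}]
Suppose that $R_T(\pi,\mu)\le CL\dmin^{-p}$ with $C\ge1$, using $M=M_T\ge2$ batches. Then $\bE_0[N_1]\le2^{p+1}CL$, and $\sqrt b\,\bar R(b)\le CLb^q$ for $b\ge4$. Set
\[
b_1=2^{p+2}CL,\qquad b_{j+1}=100\cdot4^j\,CL\,b_j^q.
\]
Then $P_0(N_1\le b_1)\ge1/2$, while $\lambda_j\le2^{-j}/10$ and so $5\sum_{j<M}\lambda_j<1/2$. By \eqref{eq:ladder} we must have $b_M>T$. The recursion gives $\log b_{j+1}\le q\log b_j+O(j\log L)$, so $\log b_M=O(q^M\log L)$. Hence $q^M=\Omega(L/\log L)$.
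\end{proof}

\subsection{Many arms}

With polynomially many arms, a first batch of $O(L)$ pulls per arm cannot detect a single slightly better arm. The second batch must then be planned without knowing the gap, and the argument for Theorem~\ref{thm:three} starts one batch later.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:many}]
Let $j=M^\star-3\in\{1,2\}$. Suppose that a $(j+2)$-batch policy has regret $O(KL)$ uniformly on each $\calE_\Delta$. If $j=2$, pass to a sequence of horizons along which $K\ge T^{c'}$ for some $c'>0$.

For $0\le d\le1/2$, define a law $Q_d$ as follows. Draw a uniformly random ordered pair $(k,i)$ of distinct arms. Give arm $k$ mean $d$ and all other arms mean $0$, and run the policy. Let $N^i_t$ count the pulls of arm $i$ in the first $t$ batches. For each $d>0$, the hypothesis gives a constant $C_d$ with
\begin{equation}\label{eq:avg}
\bE_{Q_d}[N^i_{j+2}]\le C_dL.
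\end{equation}
We claim that there are constants $A$ and $d_0\in(0,1/2]$ such that
\begin{equation}\label{eq:claim}
Q_d(N^i_j>AL)\le1/4\qquad\text{for every }d\in(0,d_0].
\end{equation}
For $j=1$, the law of $N_1^i$ does not depend on $d$, so $A=4C_{1/2}$ works.

For $j=2$ we use the second moment method. Put $A_1=20C_{1/2}$, and choose $d_0$ with $A_1d_0^2\le c'/2$. Call an arm \emph{heavy} if the first batch pulls it more than $A_1L$ times. By \eqref{eq:avg}, a uniformly random arm is heavy with probability at most $1/20$. Let $Q'_d$ be the joint law of $i$, the external randomness and the first batch. Then
\[
\frac{\mathrm dQ'_d}{\mathrm dQ'_0}=\frac1{K-1}\sum_{l\ne i}Z_l,\qquad Z_l=\exp\big(dS_l-d^2N_1^l/2\big),
\]
where $S_l$ is the sum of the first-batch rewards of arm $l$. Under $Q'_0$, given $i$ and the external randomness, the $Z_l$ are independent, with mean $1$ and variance at most $\exp(d^2N_1^l)$. Use $\bE|Z_l-1|\le2$ for the heavy arms, and the variance bound for the sum over the others. For $d\le d_0$, the total variation distance then satisfies
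\[
\mathsf{TV}(Q'_d,Q'_0)\le\frac1{20}+\frac12\sqrt{\frac{T^{A_1d^2}}{K-1}}=\frac1{20}+o(1).
\]
The variable $N_2^i$ is determined by $i$, the external randomness and the first batch. Taking $A=10C_{d_0}$, we obtain
\[
Q_d(N_2^i>AL)\le Q_{d_0}(N_2^i>AL)+\tfrac1{10}+o(1)\le\tfrac15+o(1).
\]
This proves \eqref{eq:claim}.

Choose a constant $d\le d_0$ with $2Ad^2\le c/4$, and then a constant $d'\le d$ with $16C_dd'^2\le c/4$. By \eqref{eq:avg} and \eqref{eq:claim}, there is a pair $(k,i)$ conditionally on which
\[
N^i_j\le AL\quad\text{and}\quad N^i_{j+1}\le4C_dL
\]
hold together with probability at least $1/2$. Apply Lemma~\ref{lem:hide} to arm $i$ of this instance, with $\bar\mu=d$. Here $\xi\le cL/2$, and the instances with parameters $\pm d'$ lie in $\calE_{d'}$. By \eqref{eq:hide2}, one of them has regret $\Omega(T^{1-c/2})$. This contradicts the bound $O(KL)=O(T^{1-c}L)$.
\end{proof}

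\begin{thebibliography}{JYTXX24}

\bibitem[AAAK17]{AAAK17} A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{COLT}, 2017.

\bibitem[EKMM21]{EKMM21} H.~Esfandiari, A.~Karbasi, A.~Mehrabian and V.~Mirrokni. Regret bounds for batched bandits. \emph{AAAI}, 2021. arXiv:1910.04959.

\bibitem[FG21]{FG21} L.~Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. arXiv preprint, 2021.

\bibitem[GHRZ19]{GHRZ19} Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019. arXiv:1904.01763.

\bibitem[JXXG21]{JXXG21} T.~Jin, P.~Xu, X.~Xiao and Q.~Gu. Double explore-then-commit: asymptotic optimality and beyond. \emph{COLT}, 2021. arXiv:2002.09174.

\bibitem[JYTXX24]{JYTXX24} T.~Jin, Y.~Yang, J.~Tang, X.~Xiao and P.~Xu. Optimal batched best arm identification. \emph{NeurIPS}, 2024. arXiv:2310.14129.

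\bibitem[Kne50]{Kne50} H.~Kneser. Reelle analytische L\"osungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. \emph{J. Reine Angew. Math.}, 187, 1950.

\bibitem[Lor83]{Lor83} G.~Lorden. Asymptotic efficiency of three-stage hypothesis tests. \emph{Ann. Statist.}, 11, 1983.

\bibitem[LR85]{LR85} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6:4--22, 1985.

\bibitem[MG17]{MG17} P.~M\'enard and A.~Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. \emph{ALT}, 2017.

\bibitem[MVW99]{MVW99} P.~B. Miltersen, N.~V. Vinodchandran and O.~Watanabe. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. \emph{COCOON}, 1999.

\bibitem[PRCS16]{PRCS16} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 44, 2016.

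\bibitem[QW26]{QW26} M.~Qiao and K.~Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.

\bibitem[RJX24]{RJX24} X.~Ren, T.~Jin and P.~Xu. Optimal batched linear bandits. \emph{ICML}, 2024. arXiv:2406.04137.

\bibitem[TD25]{TD25} A.~Tuynman and R.~Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

\bibitem[TZZ19]{TZZ19} C.~Tao, Q.~Zhang and Y.~Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. \emph{FOCS}, 2019.

\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma is the usual second moment change of measure, restricted to an event.

\begin{lemma}\label{lem:change}
In the setting of Section~\ref{sec:lower}, inequality \eqref{eq:change} holds for all real $x$ and $y$.
\end{lemma}

\begin{proof}
Let $S$ be the sum of the rewards of arm $i$ in the first $j$ batches, minus $(\bar\mu+y)N_j$. On $\calF_j$, the density of $P_{y+t}$ with respect to $P_y$ is $Z_t=\exp(tS-t^2N_j/2)$. Thus $\bE_y[Z_{2t}]=1$ and $Z_t^2=Z_{2t}\exp(t^2N_j)$. With $t=x-y$, the Cauchy--Schwarz inequality gives
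\[
P_x(E)^2=\bE_y[Z_t\mathbf 1_E]^2\le P_y(E)\,\bE_y[Z_t^2\mathbf 1_E]\le P_y(E)\,e^{bt^2}.\qedhere
\]
\end{proof}

The second collects the facts we need about roots of $\exp$.

\begin{lemma}\label{lem:roots}
For every $J\ge1$ there is a $J$-th root of $\exp$. Every such root $h$ satisfies $h(x)>x$ for all $x\ge0$. For each $C\ge1$ and all large $x$, it also satisfies
\[
h(x)\ge x^C\qquad\text{and}\qquad\log h^{\circ(J-1)}(x)\le x^{1/C}.
\]
\end{lemma}

\begin{proof}
Define $\psi(x)=x$ on $[0,1]$, and extend it by $\psi(e^x)=\psi(x)+1$ for $x\ge0$. This is an increasing homeomorphism of $[0,\infty)$. It is $1$-Lipschitz, because $\psi'(x)=\psi'(\log x)/x$ on each smooth piece beyond $1$. The map $x\mapsto\psi^{-1}(\psi(x)+1/J)$ is a $J$-th root of $\exp$.

Now let $h$ be any $J$-th root. If $h(x)\le x$, then monotonicity gives $e^x\le x$, which is false. So $\psi(h(x))-\psi(x)$ is positive and continuous. It is unchanged when $x$ is replaced by $e^x$, because $h$ commutes with $\exp$. It is therefore bounded below by its minimum on $[0,1]$, which is positive. On the other hand, with $t=\log\log x$,
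\[
\psi(x^C)-\psi(x)=\psi(\log(t+\log C))-\psi(\log t)\le\frac{\log C}{t}\longrightarrow0.
\]
Hence $h(x)\ge x^C$ for large $x$.

Finally, $y=\log h^{\circ(J-1)}(x)$ tends to infinity with $x$, and $e^{h(y)}=h(e^y)=e^x$. So $x=h(y)\ge y^C$ for large $x$.
\end{proof}

\section{Proof of Main Lemmas}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:good}}

Let $B$ be the event that the following hold in every stage $2\le j<M$:
\begin{itemize}
\item $|\bar Y_{i,j}-\mu_i|\le2\sqrt{\Lambda/\tau_{i,j}}$ for every active arm $i$;
\item $U_{\star,j}\ge\mu^\star$ if $\star$ is active.
\end{itemize}
Given the earlier stages, $\bar Y_{i,j}$ has law $\mathcal N(\mu_i,1/\tau_{i,j})$. Since $K\le T$, a union bound gives
\[
\bP(B^c)\le M\big(2Ke^{-2\Lambda}+e^{-\Lambda}\big)\le3/T.
\]
On $B$ we have $W_{\ell_j,j}\le\mu_{\ell_j}\le\mu^\star\le U_{\star,j}$, so $\star$ is never removed. If $\tau_{\star,j}=n_j$, then $W_{\ell_j,j}\ge W_{\star,j}\ge\mu^\star-4\sqrt{\Lambda/n_j}$, which proves (i). A surviving arm with $\tau_{i,j}=n_j$ satisfies
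\[
\mu_i+(2+\sqrt2)\sqrt{\Lambda/n_j}\ge U_{i,j}\ge W_{\ell_j,j}.
\]
Together with (i), this gives $\Delta_i\le(6+\sqrt2)\sqrt{\Lambda/n_j}\le r_j$. \qed

\subsection{Proof of Lemma~\ref{lem:ladder}}

Let $d=b_j^{-1/2}$. By \eqref{eq:change}, every $E\in\calF_j$ contained in $\{N_j\le b_j\}$ satisfies $P_0(E)^2\le e\,P_{\pm d}(E)$. The event $E$ in \eqref{eq:step} is of this kind. By \eqref{eq:basic} and Markov's inequality,
\[
P_{-d}(E)\le\frac{R(-d)}{d\,b_{j+1}}\le\lambda_j^2.
\]
Since $\sqrt e<2$, this proves \eqref{eq:step}.

Now let $j=M-1$ and $b_M\le T$. Split $\{N_{M-1}\le b_{M-1}\}$ into the part $E_1$ on which $N_M>T/2$ and the remaining part $E_2$. Both lie in $\calF_{M-1}$. By \eqref{eq:basic}, both $P_{-d}(E_1)$ and $P_d(E_2)$ are at most $2\lambda_{M-1}^2$. Therefore
\[
P_0(N_{M-1}\le b_{M-1})\le2\sqrt{2e}\,\lambda_{M-1}\le5\lambda_{M-1}.
\]
If $N_J\le b_J$, then either $N_{M-1}\le b_{M-1}$, or the event in \eqref{eq:step} occurs for some $J\le j\le M-2$. This gives \eqref{eq:ladder}. \qed

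\subsection{Proof of Lemma~\ref{lem:waste}}

Fix $s>0$ and put $m=M-J$. Apply \eqref{eq:ladder} with $b_{J+k}=T^{s+a_k}$ for $0\le k<m$, and with $b_M=T$. All these thresholds are at least $4$ for large $T$, so the instances involved lie in $\calE$.

With the minimax exponents, use $\bar R(b)\le\Rmm(\pi)$. Then $\lambda_j^2\le T^{s-\alpha_m}\Rmm(\pi)$ for every $j$, and so
\[
T^{-2s}\le25m^2\,T^{s-\alpha_m}\,\Rmm(\pi).
\]
With the geometric exponents, use $\bar R(b)\le\sqrt b\,\Rpd(\pi)$. Then $\lambda_j^2\le T^{s-1/m}\Rpd(\pi)$ for every $j$, and so
\[
T^{-2s}\le25m^2\,T^{s-1/m}\,\Rpd(\pi).
\]
Since $s$ is arbitrary, both claims follow. \qed

\subsection{Deferred proof of the upper bound in Theorem~\ref{thm:poly}}

Use the parameters \eqref{eq:params}, with $\kappa$ so small that $\theta^{p+1}\le1/L$. This is possible because $p>1$. For $j\ge2$ let $y_j=L^{q^{j-2}}$, and let $M$ be the least index with $2K\lceil Ly_M\rceil\ge T$. Then $M=\log_q(L/\log L)+O(1)$. Put $n_j=\lceil Ly_j\rceil$ for $2\le j<M$, and note that $n_M=T=O(Ly_M)$.

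The sequence $n_1,\dots,n_{M-1}$ at least doubles at each step. The first $M-1$ stages therefore have length less than $2Kn_{M-1}<T$, and \eqref{eq:fixedK} applies. Its first term is $O(L/\dmin)=O(L\dmin^{-p})$. It remains to bound $\Sigma$.

The term with $j=2$ is $O(L^2\theta)=O(L\theta^{-p})$, and it is present only if $\dmin\le2\theta$. For $j\ge3$ we have $r_{j-1}\le12y_{j-1}^{-1/2}$. The $j$-th term is thus $O(Ly_{j-1}^{q-1/2})=O(Ly_{j-1}^{p/2})$, and it is present only if $y_{j-1}\le144\dmin^{-2}$. Since $y_{j+1}\ge2y_j$, these terms sum to $O(L\dmin^{-p})$. \qed

\subsection{Deferred proof of the upper bound in Theorem~\ref{thm:many}}

When $K$ is large, the best first-batch average can greatly overestimate $\mu^\star$. For $L^2\le K\le T$ we therefore define a \emph{two-batch pilot}.

The first batch pulls every arm $n_1$ times, giving averages $\bar Y_i$. Let $S$ consist of the $\lceil K/L^2\rceil$ arms with the largest averages. The second batch pulls each arm of $S$ another $\lceil L^2\rceil$ times, so its length is at most $4K$. Let $\ell_1$ be the arm with the largest second-batch average, let $\hat\mu$ be that average, and return $\hat\Delta_i=\hat\mu-\bar Y_i$. We claim that this pilot has error
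\begin{equation}\label{eq:eta}
\eta=(L^2+3)\exp(-n_1w^2/32)+2K\exp(-L^2w^2/32).
\end{equation}

Fix an arm $i$ and let $\zeta=w/4$. With probability at least $1-\eta$, all of the following hold. The first uses Markov's inequality for the number of arms, and the others are Gaussian tail bounds.
\begin{itemize}
\item Fewer than $|S|$ arms $k$ have $\bar Y_k>\mu_k+\zeta$.
\item $\bar Y_\star\ge\mu^\star-\zeta$ and $|\bar Y_i-\mu_i|\le\zeta$.
\item Every second-batch average is within $\zeta$ of its mean.
\end{itemize}
Then either $\star\in S$, or some $k\in S$ has $\mu_k+\zeta\ge\bar Y_k\ge\bar Y_\star\ge\mu^\star-\zeta$. In both cases $S$ contains an arm with gap at most $2\zeta$. Hence $\hat\mu\in[\mu^\star-3\zeta,\mu^\star+\zeta]$. This gives $\Delta_{\ell_1}\le w$ and $|\hat\Delta_i-\Delta_i|\le w$, which proves the claim.

Now run Algorithm 1 with four stages, $\theta=\delta$, $n_1=\lceil\delta L\rceil$ and $n_2=n_3=\lceil L^2\rceil$.
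\begin{itemize}
\item If $\log K=o(L)$, take $\delta=\max\{L^{-1/16},(16\log(2K)/L)^{1/5}\}$ and use the one-batch pilot. Its error is at most $\exp(-\delta^5L/16)$. This policy has four batches.
\item Otherwise take $\delta=L^{-1/16}$. Use the two-batch pilot when $K\ge L^2$, and the one-batch pilot when $K<L^2$. This policy has at most five batches.
\end{itemize}
In all cases $\delta\to0$, $w\ge L^{-1/8}$ and $\eta\le\exp(-\sqrt L)$, so \eqref{eq:cond} holds. The first three stages have length $O(KL^2)=o(T)$, and $R_{\rm pilot}=o(KL)$. All the resolutions $r_j$ tend to zero, so $\Sigma=0$ on $\calE_\Delta$ for large $T$. Theorem~\ref{thm:policy} now gives
\[
R_T(\pi,\mu)\le(1+o(1))c^\star(\mu)L+o(KL).
\]
Since $c^\star(\mu)\le2K/\Delta$ on $\calE_\Delta$, this is the stated bound. \qed

\subsection{Deferred proof of Proposition~\ref{prop:relax}}

For the upper bounds we use Algorithm 1 without a pilot. Stage $1$ is then an ordinary elimination stage with all quotas equal to $n_1$, and there are no suspects. The proof of Lemma~\ref{lem:good} covers all stages $1\le j<M$. So for any $M\ge2$, with $r_1$ redefined as $8\sqrt{\Lambda/n_1}$,
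\begin{equation}\label{eq:plain}
R_T(\pi,\mu)\le DKn_1+\Sigma+3D.
\end{equation}

(a) Take $n_1=\lceil\omega_TL\rceil$ and $n_{1+k}=\lceil T^{a_k}\rceil$ for $1\le k\le m=M-1$. All the $r_j$ tend to zero, so on a fixed instance \eqref{eq:plain} is $O(\omega_TL)$. The minimax exponents give $\Sigma\le T^{\alpha_m+o(1)}$, and the geometric exponents give $\dmin\Sigma\le T^{1/m+o(1)}$.

Conversely, in the standard family any such policy has $\bE_0[N_1]\le2R(-1/2)\le T^{o(1)}$. Markov's inequality and Lemma~\ref{lem:waste} with $J=1$ give the matching lower bounds.

(b) The bound on $V_4$ follows from Theorem~\ref{thm:upper}, since $\dmin c^\star(\mu)\le2K$. For $M\in\{2,3\}$ take $n_{M-1}=\lceil65\Lambda/\Delta^2\rceil$, so that $r_{M-1}<\Delta$. For $M=2$, inequality \eqref{eq:plain} gives $V_2(\Delta)=O(\Delta^{-2})$. For $M=3$ take also $n_1=\lceil\Lambda/\Delta\rceil$. Then $\dmin\Sigma\le Kn_2r_1^2=O(L/\Delta)$ on $\calE_\Delta$, so $V_3(\Delta)=O(\Delta^{-1})$.

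For the lower bounds let $\Delta\le1/4$, and suppose that $\dmin R_T(\pi,\mu)\le VL$ on $\calE_\Delta$ for all large $T$. In the standard family, $\bE_{-d}[N_M]\le VL/d^2$ for $d\in[\Delta,1/2]$. In particular $N_1$ has mean at most $4VL$. We apply \eqref{eq:hide2} with $d'=\Delta$.
\begin{itemize}
\item For $M=2$ take $j=0$, $d=\Delta$, $u=0$ and $v=8VL$. Then $\xi=32V\Delta^2L$.
\item For $M=3$ take $j=1$, $d=\sqrt\Delta$, $u=16VL$ and $v=4VL/\Delta$. Then $\xi=48V\Delta L$.
\end{itemize}
In both cases the hypothesis of Lemma~\ref{lem:hide} holds by Markov's inequality. The left side of \eqref{eq:hide2} is $O(L)$, which forces $\xi\ge L$. Hence $V_2(\Delta)\ge1/(32\Delta^2)$ and $V_3(\Delta)\ge1/(48\Delta)$. \qed

\end{document}
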